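# A Short Proof that Superstitions Can Survive Rational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fudenberg and Levine [2006] consider finite games of perfect information in which no player moves twice on a path. They show that if there are no own ties, then for suitable priors a nearly pure subgame-confirmed equilibrium is path equivalent to a patiently stable state. I give a short, self-contained proof. It rests on one bound on the payoff that a rational agent will give up in order to experiment, and on a prior that turns beliefs into running averages. The proof also shows that lifetimes polynomial in $1/(1-\delta)$ suffice, where $\delta$ is the discount factor. The no-ties condition must cover ties between an expected payoff and a terminal payoff, as the original argument implicitly requires. An example shows that the theorem is false otherwise.

## 1. Introduction

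A false belief can last only if few people find it worthwhile to test it. When will patient Bayesian agents leave a belief untested? Fudenberg and Levine [2006], henceforth FL, found the answer in the frequency of play. An agent who rarely gets to move has little use for information, so he may never find out what his other actions would yield. Their main result, Theorem 6.1, turns this observation into a sufficient condition for an outcome to survive rational learning.¹

The original proof uses five lemmas in the text and five in an appendix. Three of the latter come from Fudenberg and Levine [1993], and they rely in part on the uniform consistency theorem of Diaconis and Freedman [1990]. The proof here uses two short lemmas and a standard maximal inequality, all proved below. Its only outside tools are Brouwer's theorem and the inequalities of Chebyshev and Kolmogorov.

Two things make it shorter. First, the loss an agent will accept in order to take an action is bounded by a product: his planning horizon, times his estimate of how often he moves, times his uncertainty about that action. On the equilibrium path the third factor becomes small, and off the path the second does. So one inequality controls experimentation in both places.

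Second, we are free to choose the prior, and can choose it so that the agent's estimate of an action is the average of his payoffs from it, padded with some fictitious observations. There is then no need to track beliefs node by node.

¹ Numbered references to FL follow their manuscript of September 2005.

## 2. The Hammurabi Game

FL's leading example is useful to keep in mind.

**Example 2.1:** A suspect chooses **exit**, which gives both players 0, or **crime**, which earns him $B_1$. After a crime, an accuser either tells the **truth** and names the suspect, or gains $B_2$ from a **lie** that names a bystander. The person named is thrown into a river and drowns with probability $\rho\in(0,1)$, guilty or not. If he survives, the accuser is punished. Drowning and punishment each cost $F$, and $0<B_1,B_2<\rho F$.

An accuser who understood the river would lie, and crime would pay. But an accuser who thinks that the innocent never drown tells the truth, and this deters crime. The question is whether his belief can last.

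## 3. Simple Games and Subgame-Confirmed Equilibrium

A *simple game* is a finite game of perfect information, possibly with moves by Nature, in which no player moves twice on a path. The word "player" excludes Nature. The tree has $L$ nodes and root $o$. Player $i$ moves at the nodes in $X_i$. Action $a$ at node $x$ leads to node $xa$, and $Z(x)$ is the set of terminal nodes that weakly follow $x$. Payoffs $u_i$ are normalized to lie in $[0,1]$, except in the examples.

The *path* of a behavior profile is the set of nodes it reaches with positive probability. Two profiles are *path equivalent* if they give the same distribution over terminal nodes. A profile is *nearly pure* if no player randomizes and Nature does not randomize on the path. The next definition is needed only for profiles in which the players use pure strategies.

**Definition 3.1:** A profile is *self-confirming* if each player's strategy is a best response to some belief about the others, Nature included, that is correct on the path. It is *subgame-confirmed* if it is a Nash equilibrium and is self-confirming in every subgame that starts at an immediate successor of a node on the path.

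Call a number a *possible payoff* of action $a$ at $x\in X_i$ if it is either

- a terminal payoff $u_i(z)$ with $z\in Z(xa)$, or
- $i$'s expected payoff from $xa$ when the players use pure strategies and Nature uses its true probabilities.

**Definition 3.2:** The game has *no own ties* if two distinct actions at a player's node never share a possible payoff.

FL's wording can be read more narrowly, as comparing only terminal payoffs with terminal payoffs and expectations with expectations. However, their proof starts from the assertion that off-path actions are strict best responses to strictly positive supporting beliefs, and this needs the mixed comparison too. Appendix B shows that the theorem is false on the narrower reading. The two readings agree when Nature does not move, and both hold generically. Fudenberg and He [2026b, Assumption 1] also include the mixed comparison in their no-ties condition.

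## 4. Rational Steady-State Learning

*The Agent's Problem:* An agent in role $i$ plays the game $T$ times and discounts by $\delta\in[0,1)$. Each period he chooses a pure strategy and observes the terminal node. He knows the tree and his own payoffs. He believes that the others, including Nature, follow a fixed but unknown behavior profile $\pi$. His prior on $\pi$ is independent across nodes and *non-doctrinaire*: it has a continuous density that is positive in the interior. The likelihood factors across nodes, so his posteriors are independent across nodes as well.

An *optimal policy* maps histories to pure strategies so as to maximize, after every history, the expected discounted sum of remaining payoffs. Private randomization cannot improve on such a policy.

*Steady States:* Each role has a unit mass of agents, spread evenly over the ages $0,\dots,T-1$, who share a prior and an optimal policy. They are matched at random each period. A *state* $\theta$ gives the distribution of pure strategies in each role. Since nobody moves twice on a path, play in state $\theta$ proceeds as if each action were drawn independently, with probability equal to the share of strategies that prescribe it.

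Let $f(\theta)$ give, for each role, the distribution of the strategy chosen by an agent of uniformly random age who has faced $\theta$ all his life. The map $f$ is polynomial. Its fixed points are the *steady states*.

*Patient Stability:* Fix the priors. A state is *$\delta$-stable* if it is a limit of steady states along a sequence $T\to\infty$. It is *patiently stable* if it is a limit of $\delta$-stable states along a sequence $\delta\to1$.

## 5. Patient Stability in Simple Games

The first sentence of the following result is FL's Theorem 6.1. The rest is a quantitative form of it.

**Theorem 5.1:** *In a simple game with no own ties, every nearly pure subgame-confirmed equilibrium $\hat\pi$ is path equivalent to a state that is patiently stable for some non-doctrinaire independent priors. More precisely, there are such priors and a constant $C$ with the following property. For all $\delta<1$, all $T\ge C(1-\delta)^{-6}$ and any optimal policies, some steady state follows the path of $\hat\pi$ with probability at least $1-4T^{-1/3}$.*

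Write $\hat a(x)$ for the action that $\hat\pi$ prescribes at a player's node $x$. Let $P$ be the set of players' nodes on the path. Let $Q$ be the set of players' nodes that $\hat\pi$ reaches with positive probability starting from some $xa$ with $x\in P$ and $a\ne\hat a(x)$. Let $v_i(y)$ be $i$'s expected payoff from node $y$ under $\hat\pi$.

Apart from near purity, the proof uses the hypotheses only through the following fact. There is an $\eta\in(0,1)$ such that, for all $x\in X_i$ and $a\ne\hat a(x)$,

$$v_i(x\hat a(x))\ \ge\ v_i(xa)+6\eta\qquad\text{if }x\in P,\tag{1}$$

$$v_i(x\hat a(x))\ \ge\ \min_{z\in Z(xa)}u_i(z)+6\eta\qquad\text{if }x\in Q.\tag{2}$$

With $\eta=0$, inequality (1) follows from the Nash condition. For (2), note that $x$ lies on the path of a subgame in which $\hat\pi$ is self-confirming. The supporting belief gives $x$ positive probability, values $\hat a(x)$ correctly, and cannot value $a$ below its worst outcome. With no own ties, these finitely many inequalities are strict, so they hold for some $\eta>0$.

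**Example 2.1 Continued:** For (**exit**, **truth**), the two strict inequalities are $0>B_1-\rho F$ and $-(1-\rho)F>B_2-F$. These are the assumptions $B_1<\rho F$ and $B_2<\rho F$. The accuser's prior constructed below is the superstition itself: he expects the guilty to drown and the innocent to survive.

## 6. Proof of Theorem 5.1

We first bound experimentation, then choose the priors, and finally show that $f$ maps a set of states near $\hat\pi$ into itself.

Fix an agent in role $i$, a history, and a node $x\in X_i$. Let $p=p(\pi)$ be the probability that $x$ is reached, and let $U_a=U_a(\pi)$ be his expected payoff from taking $a$ there. Neither depends on his own strategy. In the two lemmas, expectations are taken under his posterior, and $m(a)=EU_a$.

**Lemma 6.1:** *If an optimal policy prescribes $a$ at $x$, then for every other action $b$ at $x$,*

$$m(b)-m(a)\ \le\ \frac1{1-\delta}\cdot\frac{Ep^2}{Ep}\cdot\sqrt{2\operatorname{Var}U_a}.$$

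*Proof:* Call the policy $r$. We compare it with a policy that makes up the result of the experiment instead of running it.

Let $\pi'$ be $\pi$ with the components at $xa$ and its successors redrawn independently from the posterior. The agent can draw these new components privately. Put $U'_a=U_a(\pi')$. Since $p$ depends only on predecessors of $x$, it is independent of $(U_a,U_a',U_b)$.

The alternative policy follows $r$ today, except that it takes $b$ at $x$. If $x$ is not reached today, it follows $r$ from then on. If $x$ is reached, it applies $r$ from then on to a doctored record. In this record today's strategy is the one $r$ prescribed. Today's outcome, and the outcome of every later period in which play passes through $xa$, is replaced by one simulated from $xa$ using $\pi'$.

Conditional on $x$ being reached today, the record evolves as if $r$ were facing $\pi'$, and $\pi'$ has the same distribution as $\pi$. So the record has the same distribution as the history under $r$, and the recorded payoffs attain the optimal value. Hence the expected discounted sum of actual minus recorded payoffs is at most zero.

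Today this difference has mean $Ep\cdot(m(b)-m(a))$. In a later period it can be nonzero only if $x$ is reached today and $xa$ is reached in that period. Given $(\pi,\pi')$, this event has probability at most $p^2$, and on it the difference has mean $U_a-U'_a$. Therefore

$$Ep\cdot(m(b)-m(a))\ \le\ \sum_{s\ge1}\delta^s\,Ep^2\cdot E|U_a-U_a'|.$$

Finally, $E|U_a-U'_a|\le\sqrt{2\operatorname{Var}U_a}$. ∎

*The Priors:* Let $N=\lceil16L/\eta^3\rceil$ and $W=LN$. For each $x\in X_i$ and each action $a$ at $x$, mark one node of $Z(xa)$: a best one for $i$ if $a=\hat a(x)$, and a worst one otherwise. These sets $Z(xa)$ are disjoint because the game is simple.

Give marked terminal nodes weight $N$ and all other terminal nodes weight 1. Let $w(y)$ be the total weight of $Z(y)$, so that $w(y)\le W$. At each nonterminal node $y\notin X_i$, player $i$'s prior is Dirichlet with parameters $(w(ya))_a$, independently across nodes. All parameters are at least 1, so the prior is non-doctrinaire. It depends on neither $\delta$ nor $T$.

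Let $n(y)$ be the number of times the agent has seen play reach $y$, and put $c(y)=w(y)+n(y)$.

**Lemma 6.2:** *With these priors,*

$$m(a)=\sum_{z\in Z(xa)}\frac{c(z)}{c(xa)}\,u_i(z),\tag{3}$$

*and an optimal policy prescribes $a$ at $x$ only if, for every $b$,*

$$m(b)-m(a)\ \le\ \frac1{1-\delta}\cdot\frac{c(x)+1}{c(o)+1}\cdot\frac1{\sqrt{c(xa)}}.\tag{4}$$

*Proof:* The posterior at $y\notin X_i$ is Dirichlet with parameters $(c(ya))_a$, which sum to $c(y)$. So if $i$ does not move on the way from $y$ to $y'$, the predicted probability of going from $y$ to $y'$ telescopes to $c(y')/c(y)$. This gives (3).

By Bayes' rule, $Ep^2/Ep$ is the predicted probability of $x$ after one more visit to $x$. It therefore equals $(c(x)+1)/(c(o)+1)$.

Let $\xi_1,\xi_2$ be two further payoffs from $a$, independent given $\pi$, and write $c=c(xa)$. By (3), $E[\xi_2\mid\xi_1]=(c\,m(a)+\xi_1)/(c+1)$. Hence

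$$\operatorname{Var}U_a=\operatorname{Cov}(\xi_1,\xi_2)=\frac{\operatorname{Var}\xi_1}{c+1}\le\frac1{2c}.$$

Lemma 6.1 now gives (4). ∎

By (3), the prior estimate $m^0(a)$ is within $L/N\le\eta$ of the payoff at the marked node of $Z(xa)$.

*Proof of Theorem 5.1:* Put $k=\lfloor T^{1/6}\rfloor$ and $\varepsilon=k^{-2}$. With $C=(1+(W+4)/\eta)^6$, the assumption on $T$ gives

$$k>\frac{W+4}{\eta(1-\delta)}.\tag{5}$$

In particular $k>16L^2/\eta^3$, so $\varepsilon<\min(\eta,1/2)$.

Let $d_x(\theta)$ be the share of the population moving at $x$ whose strategy does not prescribe $\hat a(x)$. Define

$$K=\{\theta:\ d_x(\theta)\le\varepsilon/L\ \text{ for }x\in P,\quad d_x(\theta)\le\eta/L\ \text{ for }x\in Q\}.$$

This set is nonempty, compact and convex. We show that $f(K)\subseteq K$.

Fix $\theta\in K$ and $x\in(P\cup Q)\cap X_i$, and write $b=\hat a(x)$ and $v=v_i(xb)$. Let $\mu_a$ be $i$'s true expected payoff from $xa$ in state $\theta$. Summing the $d$'s over nodes gives two facts.

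(A) From any node on the path of $\hat\pi$, play follows that path to its end with probability at least $1-\varepsilon$.

(B) If $x\in P$ or $a=b$, then $|\mu_a-v_i(xa)|\le\eta$. Indeed, starting from $xa$, the profile $\hat\pi$ meets players only in $P\cup Q$. So play under $\theta$ and play under $\hat\pi$ can be coupled to agree with probability at least $1-\eta$.

Now follow one agent who faces $\theta$. For each action $a$ at $x$, draw in advance the i.i.d. outcomes he will get on the first, second, and later occasions when he takes $a$. Let $S_n(a)$ be the sum of the first $n$ of these payoffs, minus $n\mu_a$. By (3), after $n$ such occasions

$$m(a)=\frac{w(xa)\,m^0(a)+n\mu_a+S_n(a)}{w(xa)+n}.\tag{6}$$

*Step 1: The prescribed action keeps looking good.* Let $G$ be the event that $|S_n(b)|<\eta(N+n)$ for all $n\le T$. Both $m^0(b)$ and $\mu_b$ are at least $v-\eta$, and $w(xb)\ge N$. So on $G$, equation (6) gives

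$$m(b)\ge v-2\eta\quad\text{at every age.}$$

By the maximal inequality in Appendix A, $G$ fails with probability at most $4\sigma^2/(\eta^2N)\le\sigma^2\eta/(4L)$, where $\sigma^2$ is the variance of the payoff from $b$. Always $\sigma^2\le1$. If $x\in P$, then by (A) this payoff equals $v$ with probability at least $1-\varepsilon$, so $\sigma^2\le\varepsilon$. Thus $G$ fails with probability at most $\eta/(4L)$ if $x\in Q$, and at most $\varepsilon/(4L)$ if $x\in P$.

*Step 2: Off the path, other actions are not tried.* Let $x\in Q$. By (A), visits to $x$ are i.i.d. with probability at most $\varepsilon$. The chance of a visit in the first $k$ periods is at most $k\varepsilon=1/k$. By Lemma A.1 with $\alpha=1/k$ and $H=k$, except with probability $4/k$ we have $n(x)\le\varepsilon t+(k+t)/k$ at every age $t$.

Suppose that $G$ occurs and neither of these exceptions does. At any age $t\ge k$ we have $n(x)\le3t/k$, so

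$$\frac{c(x)+1}{c(o)+1}\le\frac{W+4}{k}.$$

By (5), the right side of (4) is then less than $\eta$. An untried action $a\ne b$ has $m(a)=m^0(a)\le v-5\eta$ by (2). Hence $m(b)-m(a)\ge3\eta$, and $a$ is not prescribed. At age $k$ all actions at $x$ are untried, so by induction the policy prescribes $b$ at every age from $k$ on. Counting the younger agents as deviators,

$$d_x(f(\theta))\le\frac{\eta}{4L}+\frac5k+\frac kT\le\frac\eta L.$$

*Step 3: On the path, other actions are abandoned.* Let $x\in P$ and $M=k^3$. By Chebyshev's inequality, except with probability $L/(\eta^2M)$ we have $S_M(a)\le\eta M$ for every $a\ne b$.

Suppose that this holds and $G$ occurs. At any history where $a\ne b$ has been taken exactly $M$ times, (6), (5), (B) and (1) give

$$m(a)\le\mu_a+\frac WM+\eta\le v_i(xa)+3\eta\le v-3\eta.$$

Hence $m(b)-m(a)\ge\eta$. The right side of (4) is at most $1/((1-\delta)\sqrt M)<\eta$, so $a$ is never taken again. The agent therefore deviates at $x$ at most $LM$ times in his life.

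In each period $x$ is reached with probability at least $1/2$, independently of his strategy. So the expected fraction of periods in which he deviates at $x$ is at least $d_x(f(\theta))/2$. This gives

$$\frac{d_x(f(\theta))}2\le\frac{\varepsilon}{4L}+\frac{L}{\eta^2M}+\frac{LM}{T}\le\frac\varepsilon{4L}+\frac{2L\varepsilon}{\eta^2k}\le\frac\varepsilon{2L}.$$

Steps 2 and 3 show that $f(K)\subseteq K$. By Brouwer's theorem $K$ contains a steady state. By (A), it follows the path of $\hat\pi$ with probability at least $1-\varepsilon\ge1-4T^{-1/3}$.

For each $\delta$, take a convergent subsequence of these steady states as $T\to\infty$. Then take a convergent subsequence of the limits as $\delta\to1$. The result is patiently stable and follows the path of $\hat\pi$ with probability one. ∎

## 7. Conclusion

The theorem and the plan of its proof are FL's. They too use strong Dirichlet priors and apply a fixed point theorem to a set with separate tolerances on and off the path. The use in Step 1 of a maximal inequality that shrinks with the variance follows their Lemma A.1. What is different here is the way experimentation and beliefs are controlled. Lemma 6.1 does the work of both their Lemma A.4, on well-tried actions, and their Lemma A.5, on rarely reached nodes. The additive weights remove the need for results on posterior concentration.

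These tools have precedents. When $x$ is always reached, Lemma 6.1 is a finite-horizon relative of Brezzi and Lai's [2000] bound on the Gittins index in terms of the posterior mean and standard deviation. Fudenberg and He [2026b, Section 3.1] use a product of arrival probability and value of information in an example. Exchanging a parameter for an independent posterior draw is familiar from the analysis of posterior sampling, as in Russo and Van Roy [2014]. The prior is a special case of the Dirichlet-tree distribution of Dennis [1991]. Clark, Fudenberg and He [2022] also choose priors to support a given outcome, in other classes of games.

I know of no other proof of FL's theorem. Recent work addresses neighboring questions. According to Fudenberg and He [2026b], Li and Pan [2026] prove a converse under conditions on the priors. Fudenberg and He [2026a] give conditions under which steady states approach Nash equilibrium at any relative rates of patience and lifetime. Fudenberg and He [2026b] give conditions under which only the subgame-perfect outcome survives when planning horizons are comparable to lifetimes.

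Theorem 5.1 concerns the opposite case, where lifetimes are much longer than planning horizons. No attempt has been made to optimize the exponent 6. Like FL's result, it requires near purity, and it concerns some steady states for some priors.

## Appendix A: A Maximal Inequality

The following is a weak form of the inequality of Hájek and Rényi [1955].

**Lemma A.1:** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and variance $\sigma^2$, and let $S_n=\xi_1+\dots+\xi_n$. For all $\alpha,H>0$,*

$$\Pr\big(|S_n|\ge\alpha(H+n)\text{ for some }n\le T\big)\le\frac{4\sigma^2}{\alpha^2H}.$$

*Proof:* Let $R_n=\sum_{j\le n}\xi_j/(H+j)$, so that $\operatorname{Var}R_T\le\sigma^2/H$. Summation by parts gives $S_n=(H+n)R_n-\sum_{j<n}R_j$. Hence $|S_n|\le2(H+n)\max_{j\le T}|R_j|$. By Kolmogorov's inequality, $\Pr(\max_{j\le T}|R_j|\ge\alpha/2)\le4\operatorname{Var}R_T/\alpha^2$. ∎

## Appendix B: A Game with a Mixed Tie

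This appendix is not used in the proof of Theorem 5.1. It shows why Definition 3.2 must compare expected payoffs with terminal payoffs.

Player 1 chooses **out**, which gives both players 0, or **in**. After **in**, player 2 chooses **left** or **right**, and each is followed by a fair coin toss.

| | Player 1 | Player 2 |
|---|---|---|
| **left** | $-1$ | 0 or 2 |
| **right** | $1$ | 1 or 3 |

No two actions of a player tie in terminal payoffs, and none tie in expected payoffs. The profile (**out**, **left**) is nearly pure. It is subgame-confirmed, since player 2 may believe that **right** pays 1 for sure. But the expected payoff of **left** equals the worst payoff of **right**, so (2) fails.

**Proposition B.1:** *For any non-doctrinaire priors that are independent across nodes, no patiently stable state of this game puts probability one on **out**.*

*Proof:* We use two standard facts about Bernoulli trials with a non-doctrinaire prior. The posterior concentrates almost surely at the true probability (Diaconis and Freedman [1990]). For a given sample size, the posterior mean increases with the number of successes.

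Let $e$ and $q$ be the steady-state shares of **in** and **right**. Suppose that $\delta_j\to1$, that for each $j$ we have $(e,q)\to(e_j,q_j)$ along a sequence $T\to\infty$, and that $e_j\to0$.

*Player 1.* At a given posterior, let $V_s$ be his optimal discounted payoff with $s$ periods left. He can stay out in the last period, so $V_s\ge V_{s-1}\ge0$. If **out** is optimal, then $V_s=\delta V_{s-1}$, which forces $V_s=0$. So he enters whenever $V_s>0$, and in particular whenever his posterior mean of $q$ exceeds $1/2$.

At any given posterior, $V_s>0$ if $\delta$ is near one and $s$ is large. For he can enter for enough periods that an unbroken run of **right** would lift his mean above $1/2$, and then continue for life if that run occurs. Only finitely many posteriors can arise in a given number of periods. Hence there are $n_j\to\infty$ such that, at $\delta_j$ and for large $T$, he enters in each of his first $n_j$ periods. Thus $Te\ge n_j$.

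By the two facts, there is an $n$ such that for every $q\ge3/4$, with probability at least $1/2$, his mean exceeds $1/2$ at all sample sizes from $n$ on. So for large $j$, $q_j>3/4$ would imply $e_j\ge1/2$. We reach a contradiction by showing that $q_j\to1$.

*Player 2.* Draw his two sequences of coin tosses in advance. His estimate of **right** always exceeds 1 and converges to 2, so its infimum over sample sizes exceeds 1 almost surely. His estimate of **left** converges to 1, with vanishing posterior variance.

Put $\kappa=Ep^2/((1-\delta)Ep)$. By Lemma 6.1, for each $D$ there is an almost surely finite integer $J_D$, determined by the tosses and the prior, with this property: once he has taken **left** $J_D$ times, he does not choose it at any history with $\kappa\le D$.

Let $J$ be the number of times he takes **left** in his life, so that $EJ=Te(1-q)$. It is at most the number of entrants he meets, which is binomial with second moment at most $2(Te)^2$ when $Te\ge1$. By Cauchy–Schwarz, for every $h>0$,

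$$1-q\le\frac h{Te}+\sqrt{2\Pr(J>h)}.\tag{7}$$

Suppose $e_j>0$. Then $J\le J_D$ with $D=1/(1-\delta_j)$. Letting $T\to\infty$ and then $h\to\infty$ in (7) gives $q_j=1$.

Suppose $e_j=0$. Recall that $Ep^2/Ep$ is his posterior mean of $e$ after one more entry. Apply the two facts at the entry probability $(1-\delta_j)/2$. For each $\gamma>0$ they give an age $t_0$ such that, for all $e\le(1-\delta_j)/2$, with probability at least $1-\gamma$ we have $\kappa\le1$ at all ages from $t_0$ on. The chance of meeting an entrant before age $t_0$ is at most $t_0e\to0$. So $J\le J_1$ with probability tending to one as $T\to\infty$, and (7) gives

$$1-q_j\le h/n_j+\sqrt{2\Pr(J_1>h)}.$$

This last bound thus holds in both cases. Letting $j\to\infty$ and then $h\to\infty$ shows that $q_j\to1$. ∎

The example relies on the priors being fixed as $\delta$ varies, as they are in FL's proof. If they could vary, (1) alone would give the conclusion of FL's theorem. Take $N$ so large that $1/((1-\delta)\sqrt N)<\eta$ as well. Then (3) and (4) show that $f$ preserves the set of states with $d_x=0$ for all $x\in P$, and Brouwer's theorem applies to that set.

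## References

Brezzi, M. and T. L. Lai [2000]: "Incomplete Learning from Endogenous Data in Dynamic Allocation," *Econometrica* **68**, 1511–1516.

Clark, D., D. Fudenberg and K. He [2022]: "Observability, Dominance, and Induction in Learning Models," arXiv:2201.00776.

Dennis, S. Y. [1991]: "On the Hyper-Dirichlet Type 1 and Hyper-Liouville Distributions," *Communications in Statistics: Theory and Methods* **20**, 4069–4081.

Diaconis, P. and D. Freedman [1990]: "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Annals of Statistics* **18**, 1317–1327.

Fudenberg, D. and K. He [2026a]: "Patient Learning in Endogenous Environments," arXiv:2611.37896.

Fudenberg, D. and K. He [2026b]: "Off-Path Experimentation and Equilibrium Selection," arXiv:2612.39646.

Fudenberg, D. and D. K. Levine [1993]: "Steady State Learning and Nash Equilibrium," *Econometrica* **61**, 547–573.

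Fudenberg, D. and D. K. Levine [2006]: "Superstition and Rational Learning," *American Economic Review* **96**, 630–651.

Hájek, J. and A. Rényi [1955]: "Generalization of an Inequality of Kolmogorov," *Acta Mathematica Academiae Scientiarum Hungaricae* **6**, 281–283.

Li and Pan [2026]: cited as described in Fudenberg and He [2026b]; not consulted directly.

Russo, D. and B. Van Roy [2014]: "Learning to Optimize via Posterior Sampling," *Mathematics of Operations Research* **39**, 1221–1243.
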